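# Stabilizable Plants Without Coprime Factorizations: Separating the Input-Output and Youla Parametrizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Youla parametrization requires a doubly-coprime factorization of the plant, and the input-output parametrization does not. We determine when this makes a difference for strictly causal, discrete-time, linear time-invariant (LTI) plants that need not be rational. When stability means finite $\ell^p$ gain, every stabilizable plant has a doubly-coprime factorization with stable LTI factors if and only if $p\in\{1,2,\infty\}$. The three positive cases are known. For all other $p$, we give one explicit scalar plant that is stabilizable but has no coprime factorization. A similar separation occurs with $\ell^2$ gain in spatially invariant networks under quadratically invariant delay constraints. If the constraint is generated by finitely many link types, every stabilizable plant has a spatially invariant factorization obeying it exactly when the delays are bounded over all pairs of agents.

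## I. Introduction

Convex controller synthesis starts from an affine description of the achievable closed-loop maps. The Youla parametrization [2] obtains one from a doubly-coprime factorization of the plant. The input-output parametrization (IOP) of Furieri, Zheng, Papachristodoulou and Kamgarpour [1] obtains one from the plant itself. For rational plants the two are equivalent [1], [3]. The conclusion of [1] suggests that the IOP could reach further on non-rational plants, which may have no such factorization.

Whether stabilizability forces a factorization is a question of Vidyasagar, Schneider and Francis [4]. Counterexamples are known when the ring of stable systems is chosen algebraically, for instance as $\mathbb Z[\sqrt{-5}]$ [5] or $\mathbb R[z^2,z^3]$ [6]. Quadrat [7] described all stabilizing controllers in such situations. For the usual notions of stability, however, the known answers are positive. They cover finite energy gain [8], absolutely summable impulse responses [9], and structurally stable rational multidimensional systems [10]. We know of no earlier LTI counterexample in which stability simply means finite $\ell^p$ gain.

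We make three contributions. First, we construct such a counterexample for every $p\notin\{1,2,\infty\}$, which completes the answer on the $\ell^p$ scale in discrete time. Second, for spatially invariant networks with $\ell^2$ gain and finitely many link types, we classify the quadratically invariant (QI) [11] delay constraints that a factorization can always be made to obey. Last, we show that the first separation has a finite-dimensional counterpart. For $p\notin\{1,2,\infty\}$, there are rational plants with finite impulse response (FIR) closed loops of uniformly bounded gain whose factorizations all become ill-conditioned. Factors are time-invariant throughout.

Section II sets up the problem, Section III states the main results, and Section IV treats FIR closed loops. Section V concludes, and the longer proofs are in the Appendix.

*Notation:* We write $\mathbb D$, $\mathbb T$ and $\mathbb C_+$ for the open unit disc, the unit circle and the open right half-plane. A causal system is a formal series $F=\sum_{t\ge0}F[t]\lambda^t$ in the unit delay $\lambda=z^{-1}$. It is strictly causal if $F[0]=0$. Its gain $\|F\|_p$ is the $\ell^p$ operator norm of convolution with $F$ on finitely supported complex signals. We let $\mathcal S_p$ denote the systems with real coefficients and finite gain, of any matrix size. A scalar $F\in\mathcal S_p$ is holomorphic on $\mathbb D$ and bounded there by $\|F\|_p$. By Fatou's lemma, bounds on the gain pass to coefficientwise limits.

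## II. Problem Statement

Let $G$ be a strictly causal $n_y\times n_u$ plant and $K$ a causal controller, connected by $y=Gu+w_y$ and $u=Ky+w_u$. We say that $K$ *$\ell^p$-stabilizes* $G$ if
$$X=(I-GK)^{-1},\quad Y=KX,\quad W=XG,\quad Z=(I-KG)^{-1}$$
all belong to $\mathcal S_p$. The proof of [1, Theorem 1] is algebraic and applies unchanged. Thus the stabilizing controllers are exactly the systems $K=YX^{-1}$ obtained from stable solutions of
$$X-GY=I,\qquad W=GZ=XG,\qquad Z-YG=I.\tag{1}$$
We collect the four maps in the *closed-loop projection* (see [12])
$$\Pi=\begin{bmatrix}I-X&W\\-Y&Z\end{bmatrix}=\begin{bmatrix}G\\I\end{bmatrix}\begin{bmatrix}-Y&Z\end{bmatrix}.\tag{2}$$
By (1), $\Pi$ is idempotent, and it fixes a block column $(N;M)$ if and only if $N=GM$.

A *doubly-coprime factorization* (DCF) of $G$ is a stable square matrix $T$ of size $n_y+n_u$, with stable inverse, whose last $n_u$ columns $(N;M)$ satisfy $N=GM$. Then $M[0]$ is invertible. Up to order and signs, the blocks of $T$ and $T^{-1}$ are the eight matrices of [1, Lemma 1]. A *coprime factorization* of a scalar system is an expression $N/M$ with $AN+BM=1$, where $A,B,N,M$ are stable.

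Put $E=\operatorname{diag}(0_{n_y},I_{n_u})$.

**Lemma 1.** *Every stable idempotent $\Pi$ with $\Pi[0]=E$ is the closed-loop projection of $G=\Pi_{12}\Pi_{22}^{-1}$ and a stabilizing controller. If $\Pi$ is any closed-loop projection, $T^{\pm1}$ are stable and $\Pi T=TE$, then $T$ is a DCF of the plant.*

*Proof.* Define $X,Y,W,Z$ by the first equality in (2). Idempotence gives $XW=WZ$, $WY=X(X-I)$ and $YW=(Z-I)Z$. Hence $G=X^{-1}W=WZ^{-1}$ satisfies (1). For the second claim, $\Pi$ fixes the last block column of $T$. ∎

Our question is whether stable solvability of (1) implies the existence of a DCF.

## III. Stabilizability Without Coprime Factorizations

### A. Classification of the $\ell^p$ gains

**Theorem 1.** *Let $1\le p\le\infty$. Every strictly causal $\ell^p$-stabilizable plant has a DCF over $\mathcal S_p$ if and only if $p\in\{1,2,\infty\}$.*

A single plant accounts for all the negative cases. Put $d_s=2^{s^2}$ and $c_j=1/(j(j+1))$, so that $\sum_{j\ge1}c_j=1$. Define two averaging filters
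$$\mu_1=\sum_{j\ge1}c_j\lambda^{d_{2j}},\qquad \mu_2=\sum_{j\ge1}c_j\lambda^{d_{2j+1}}.$$
Let $g=1/\wp$, where $\wp$ is the Weierstrass function with periods $2\pi$ and $2\pi i$. Then $g(0)=0$, and $g$ has real Taylor coefficients. Set
$$\begin{aligned}G_\star&=g\big(2\varepsilon[\operatorname{artanh}\mu_1+\arctan(\lambda\mu_2)]\big),\\ K_\star&=-g\big(2\varepsilon[\operatorname{artanh}\mu_1-\arctan(\lambda\mu_2)]\big).\end{aligned}\tag{3}$$
Both systems are scalar, real and strictly causal. Denote their closed-loop maps by $X_\star,Y_\star,W_\star,Z_\star$ and their closed-loop projection by $\Pi_\star$.

**Theorem 2.** *For every sufficiently small $\varepsilon>0$, the following statements hold for all $1<p<\infty$.*

1. *$K_\star$ $\ell^p$-stabilizes $G_\star$.*
2. *If $p\ne2$ and $\nu\ge1$ is an integer, there are no $N,M\in\mathcal S_p$ with*
$$N=G_\star^\nu M,\qquad \inf_{\mathbb D}(|N|+|M|)>0.$$
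*In particular, $G_\star$ has no coprime factorization over $\mathcal S_p$.*
3. *If $p\neq2$, no $\ell^p$-stabilizing controller of $G_\star$ has a coprime factorization over $\mathcal S_p$. In particular, none is $\ell^p$-stable or rational.*
4. *The parameters $Y$ feasible in (1) form the set $Y_\star+X_\star^2\mathcal S_p+Y_\star^2\mathcal S_p$. If $p\ne2$, this set is not of the form $Y_0+D\mathcal S_p$.*

The last statement shows that the Youla parametrization cannot be repaired for this plant. No formula $Y=Y_0+DQ$ with one free stable parameter $Q$ gives all the closed loops. The IOP describes them all.

### B. Why the factorization fails

The proof combines a topological obstruction with a regularity property of $\ell^p$-stable systems.

Let $h$ be a nonconstant elliptic function with periods $2\pi$ and $2\pi i$. Let $\Lambda_h(w)\subset\mathbb C^2$ be the line spanned by $(h(w),1)$, or by $(1,0)$ at a pole. A *quadrant* means a translate of one of the four coordinate quadrants of $\mathbb C$.

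**Lemma 2.** *There is no Lipschitz map $f$ from a quadrant to $\mathbb C^2$ such that $\inf|f|>0$ and $f(w)\in\Lambda_h(w)$ for all $w$.*

*Proof.* Choose a grid of horizontal and vertical lines with spacing $2\pi$ that avoids the poles of $h$. Since $h$ is bounded on the grid, $|f_2|$ is bounded below there. Along the boundary of a square of $R^2$ cells in the quadrant, the Lipschitz function $f_2$ therefore has winding number $O(R)$.

Inside the square, $f_2$ vanishes exactly at the poles of $h$. Near a pole, $f_2=f_1/h$ with $f_1$ continuous and nonzero, so the local index of $f_2$ is the order of the pole. The winding number is thus at least $R^2$, a contradiction for large $R$. ∎

A coprime factorization is a nonvanishing vector in the graph of the plant. We will extract from it a map forbidden by Lemma 2. The difficulty is the Lipschitz bound, and this is where $p\ne2$ enters.

Give $\mathbb T^{2n}$ the coordinates $(u_s,v_s)_{s\le n}$ and normalized Haar measure. Let $\mathcal P_n\subset L^p(\mathbb T^{2n})$ be spanned by the monomials $e_1\cdots e_n$ with $e_s\in\{1,u_s,v_s,u_sv_s\}$. The *level* of a monomial is the number of indices $s$ with $e_s\ne1$. For a complex sequence $a=(a_k)_{k\ge0}$, let $D_a$ multiply each monomial of level $k$ by $a_k$, and put
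$$\|a\|_*=\sup_n\|D_a:\mathcal P_n\to\mathcal P_n\|.$$

**Lemma 3.** *If $1<p<\infty$ and $p\ne2$, there is a constant $C_p$ such that*
$$|a_{k+1}-a_k|\le C_p\|a\|_*/k\qquad(k\ge1).$$

Ramsey's theorem connects the two lemmas. It selects frequencies at which the unknown factors depend, up to a small error, only on two integers $k$ and $l$. At those frequencies the argument of $g$ in (3) is close to a constant minus $\varepsilon(\log k+i\log l)$. Lemma 3 makes the factors Lipschitz in exactly these coordinates.

**Remark 1 (Related ideas).** Lemma 2 is a large-scale form of the Chern obstruction to localized Wannier functions [13]. The link between factorizations and vector bundles is classical [9]. Dimension-free bounds also force holomorphy in the work of Pisier [14] and of Hebisch, Mauceri and Meda [15], which motivates Lemma 3. Our use of Ramsey's theorem resembles the construction of spreading models [16]. The algebra that deduces statements 3 and 4 from statement 2 is known [7].

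### C. Quadratically invariant constraints on the factors

Consider agents indexed by $\mathbb Z^d$. A *delay function* is a map $\delta:\mathbb Z^d\to\{0,1,\dots,\infty\}$ with $\delta(0)=0$ and $\delta(n+n')\le\delta(n)+\delta(n')$. We assume that $\{\delta<\infty\}$ generates the group $\mathbb Z^d$, since otherwise the network splits into independent copies.

A system is *admissible* if each $F[t]$ is a bounded convolution on $\ell^2(\mathbb Z^d)$ with a real matrix kernel supported in $\{\delta\le t\}$. Products of admissible systems are admissible. Hence the admissible controllers are QI with respect to every admissible plant, as in [17].

Let $\mathcal S_\delta$ consist of the admissible systems that are bounded on $\ell^2(\mathbb Z^d\times\mathbb Z)$. Section II applies with this notion of stability. Plants are now admissible and strictly causal, and controllers are admissible.

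**Theorem 3.**

1. *If $\delta$ is bounded, every stabilizable plant has a DCF over $\mathcal S_\delta$.*
2. *If $\delta(n)\ge\gamma\cdot n$ for all $n$ and some nonzero $\gamma\in\mathbb R^d$, there is a stabilizable scalar plant with no coprime factorization over $\mathcal S_\delta$.*
3. *If $\delta$ is the shortest-path delay generated by finitely many link types, each a displacement with a nonnegative integer delay, exactly one of these two cases occurs.*

The second case includes finite propagation speed, $\delta(n)=\|n\|_1$. It also includes the one-way chain, where $\delta(n)=0$ for $n\ge0$ and $\delta(n)=\infty$ otherwise. This is the infinite, spatially invariant version of the triangular pattern used in [1]. Its ring $\mathcal S_\delta$ is real $H^\infty(\mathbb D^2)$, so stabilizable two-dimensional systems over that ring can also lack coprime factorizations.

A DCF that ignores $\delta$ always exists (Appendix C). When it is used, the constraint has to be imposed on the Youla parameter, as in [18].

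## IV. Consequences for Finite Impulse Response Closed Loops

The linear program of [1] searches for polynomial solutions of (1). The separation is already visible among these. Define
$$\kappa_p(G)=\inf\{\|T\|_p\|T^{-1}\|_p:\ T\text{ is a DCF of }G\text{ over }\mathcal S_p\}.$$

**Theorem 4.** *For $p\in\{1,2,\infty\}$, $\kappa_p(G)$ is bounded in terms of $n_y$, $n_u$ and the gain of any stable closed-loop projection of $G$. In contrast, there are scalar strictly proper rational plants $G_k$, with polynomial closed-loop projections $\Pi_k$, such that for every other $p$,*
$$\sup_k\|\Pi_k\|_p<\infty,\qquad\kappa_p(G_k)\to\infty.$$

*Proof.* The first claim is proved in Appendix C.

Fix $r<1$. The idempotent $\Pi_\star(r\lambda)$ is absolutely summable. By Appendix C it equals $(N;M)[A\ \ B]$, with entries in $\mathcal S_1$, $AN+BM=1$ and $N[0]=0$. Approximate $N,M$ in $\mathcal S_1$ by coprime real polynomials $N',M'$ with $N'[0]=0$. Choose polynomials with $A_0N'+B_0M'=1$. The element $\Delta=AN'+BM'$ is close to $1$, and
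$$(A,B)/\Delta=(A_0+QM',\,B_0-QN'),\qquad Q=(AB_0-BA_0)/\Delta\in\mathcal S_1.$$
Truncating $Q$ gives polynomials $A',B'$ close to $A,B$ with $A'N'+B'M'=1$. Then $(N';M')[A'\ \ B']$ is the closed-loop projection of the plant $N'/M'$ and the controller $-A'/B'$.

Taking $r_k\uparrow1$, we obtain polynomial projections with $\|\Pi_k-\Pi_\star(r_k\lambda)\|_1\to0$. Their $\ell^p$ gains are bounded, by inequality (7) below applied to the shift.

Suppose that $\kappa_p(G_k)$ is bounded along a subsequence. Rescale the corresponding DCFs so that they and their inverses are bounded, and pass to a coefficientwise limit. The limit is a DCF of $G_\star$, contrary to Theorem 2. ∎

## V. Conclusion

For strictly causal discrete-time LTI plants, the IOP and the Youla parametrization apply to the same plants exactly when $p\in\{1,2,\infty\}$. For every other $p$, the IOP applies to strictly more. Delay constraints with a nonzero linear lower bound create the same gap with $\ell^2$ gain, when the factors must be spatially invariant and obey the constraint.

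We have not determined the growth rate in Theorem 4, the answer for unbounded delay functions with no linear lower bound, or whether time-varying factors remove the obstruction.

## Appendix

### A. Proof of Lemma 3

We use the following theorem [19]. If the spectrum of a Banach space operator $S$ lies in $\overline{\mathbb D}$ and $\|(z-S)^{-1}\|\le C/|z-1|$ for $|z|>1$, then $\sup_k k\|S^{k+1}-S^k\|<\infty$.

The sequences with $\|a\|_*<\infty$ form a Banach space, and $|a_k|\le\|a\|_*$. Let $(Sa)_k=a_{k+1}$. For $F\in\mathcal P_n$, a new coordinate pair $(u,v)$ and $\psi\in\operatorname{span}\{u,v,uv\}$, we have
$$D_a(uF)=uD_{Sa}F,\qquad D_a((1+\psi)F)=D_aF+\psi D_{Sa}F.$$
The first identity gives $\|S\|\le1$. Applying a functional $\chi\in L^p(\mathbb T^2)^*$ to the second, in the new coordinates, gives
$$\|\chi(1)I+\chi(\psi)S\|\le\|\chi\|\,\|1+\psi\|_{L^p}.\tag{4}$$

*The spectrum on the circle.* If $z$ is in the spectrum of $S$, then (4) gives $|\chi(1+z\psi)|\le\|\chi\|\|1+\psi\|_{L^p}$ for all $\chi$. Thus
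$$\|1+z\psi\|_{L^p}\le\|1+\psi\|_{L^p}\quad\text{for all }\psi.\tag{5}$$
Take $|z|=1$, $q=p/2$ and $\psi=t(u+v+e^{i\phi}uv)$ with $t>0$ small. In $(1+z\psi)^q$, both $u$ and $v$ have coefficient $qzt$, and $uv$ has coefficient $qzte^{i\phi}+q(q-1)z^2t^2$. The other nonconstant terms are $O(t^2)$ in $L^2$. By Parseval's identity,
$$\|1+z\psi\|_{L^p}^p=1+3q^2t^2+2q^2(q-1)t^3\operatorname{Re}(ze^{-i\phi})+O(t^4).\tag{6}$$
Since $q\ne1$, any $z\ne1$ violates (5) for a suitable $\phi$ and small $t$. So the spectrum of $S$ meets $\mathbb T$ at most at $1$.

*The resolvent near $1$.* For $\sup|\psi|<1$, define
$$\chi_\psi(F)=\|1+\psi\|_{L^p}^{-p}\int F\,\overline{(1+\psi)}\,|1+\psi|^{p-2},\qquad\beta(\psi)=\chi_\psi(\psi).$$
Then $\chi_\psi(1+\psi)=1=\|\chi_\psi\|\|1+\psi\|_{L^p}$, so (4) gives $\|I+\beta(\psi)(S-I)\|\le1$. Moreover,
$$\frac{d}{d\theta}\log\|1+e^{i\theta}\psi\|_{L^p}=-\operatorname{Im}\beta(e^{i\theta}\psi).$$
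By (6), this derivative is not always zero. Hence some value $\beta$ of $\beta(\psi)$ is nonreal. Conjugating the coefficients of $\psi$ produces the value $\bar\beta$.

For $b\in\{1,\beta,\bar\beta\}$ we now have $\|I+b(S-I)\|\le1$, and hence $\|e^{tb(S-I)}\|\le1$ for $t\ge0$. Taking Laplace transforms gives
$$\|(z-S)^{-1}\|\le\frac{|b|}{\operatorname{Re}(b(z-1))}\quad\text{if }\operatorname{Re}(b(z-1))>0.$$
These three open half-planes cover all directions $|\arg(z-1)|\le\pi/2+\eta$ for some $\eta>0$. That sector contains every $z$ close to $1$ with $|z|>1$, so the required estimate holds near $1$. Elsewhere it follows from compactness and, for large $z$, from the Neumann series.

Therefore $\|S^{k+1}-S^k\|\le C_p/k$. The zeroth entry of $(S^{k+1}-S^k)a$ is $a_{k+1}-a_k$, which proves the lemma. ∎

### B. Proof of Theorem 2

We use two standard results for $1<p<\infty$.

*Transference* [20]. If $V$ is an invertible isometry of an $L^p$ space and the scalar series $F$ is absolutely summable, then $\|F(V)\|\le\|F\|_p$. For any $F$ of finite gain and $\zeta\in\mathbb D$, the series $F(\zeta\lambda)$ is absolutely summable. It is also a Poisson average of the series $F(e^{i\theta}\lambda)$, each of which has gain $\|F\|_p$. Hence
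$$\|F(\zeta V)\|\le\|F\|_p.\tag{7}$$

*The Marcinkiewicz theorem* [21]. If $m(\theta)$ is $C^1$ on the circle away from $0$ and $\pi$, and $|m|+|m'\sin\theta|\le B$, then $m$ is an $\ell^p(\mathbb Z)$ multiplier of norm at most $C_pB$.

**1)** Write $g_\pm=g(x_1\pm ix_2)$ and
$$P(x_1,x_2)=\frac1{1+g_+g_-}\begin{bmatrix}g_+\\1\end{bmatrix}\begin{bmatrix}g_-&1\end{bmatrix}.$$
For real $x$ we have $g_-=\overline{g_+}$, so $P(x)$ is the orthogonal projection onto $\Lambda_g(x_1+ix_2)$. It is $2\pi$-periodic in each variable. It is also real-analytic, as one sees at the poles by dividing numerator and denominator by $g_+g_-$. Hence $P$ is bounded and holomorphic on some tube $|\operatorname{Im}x_j|\le\rho$, and its Fourier coefficients satisfy $\|\hat P(n)\|\le Ce^{-\rho(|n_1|+|n_2|)}$.

Let $L(z)=\log\frac{1+z}{1-z}$, which maps $\mathbb D$ onto the strip $|\operatorname{Im}L|<\pi/2$. Fix $0<\varepsilon<2\rho/\pi$ and put
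$$\Phi(z_1,z_2)=P\big(\varepsilon L(z_1),\,\varepsilon L(-iz_2)\big).\tag{8}$$
This is a bounded holomorphic idempotent on $\mathbb D^2$ with $\Phi(0,0)=E$. Since $L(z)=2\operatorname{artanh}z$ and $iL(-iz)=2\arctan z$, its Taylor coefficients are real, and $\Pi_\star=\Phi(\mu_1,\lambda\mu_2)$.

Let $\mu$ be strictly causal with nonnegative coefficients summing to one. We claim that $\|F\circ\mu\|_p\le\|F\|_p$. Give $\Omega=\mathbb N^{\mathbb Z}$ the product measure with marginal law $\mu$, and let $\vartheta$ be its left shift. The formula $(Vf)(\omega,t)=f(\vartheta\omega,t-\omega_0)$ defines an invertible isometry of $L^p(\Omega\times\mathbb Z)$. If $f$ depends only on $t$, the expectation of $V^kf$ is $\mu^kf$. Thus (7) gives $\|F(r\mu)\|_p\le\|F\|_p$, and the claim follows as $r\uparrow1$.

For real $\tau$, the function $H_\tau=e^{i\tau L}$ has boundary values $e^{\mp\pi\tau/2}|\cot(\theta/2)|^{i\tau}$. The Marcinkiewicz theorem gives
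$$\|H_\tau\|_p\le C_p(1+|\tau|)e^{\pi|\tau|/2}.$$
By the claim and the choice of $\varepsilon$, the series
$$\Pi_\star=\sum_{n\in\mathbb Z^2}\hat P(n)\,H_{\varepsilon n_1}(\mu_1)\,H_{\varepsilon n_2}(-i\lambda\mu_2)$$
converges absolutely in $\ell^p$ gain. Hence $\Pi_\star\in\mathcal S_p$.

**2)** Suppose that such a pair $f=(N,M)$ exists. Put $h=g^\nu$ and
$$w(\lambda)=\varepsilon L(\mu_1)+i\varepsilon L(-i\lambda\mu_2).$$
By analytic continuation, and by continuity at the poles,
$$f(\lambda)\in\Lambda_h(w(\lambda))\qquad(\lambda\in\mathbb D).\tag{9}$$

*Step 1: test frequencies.* Let $\alpha_j=\pi/d_{2j}$ and $\alpha'_j=\pi/d_{2j+1}$. For $k,l\ge0$ and a set of integers $A=\{j_1<\dots<j_{2k+2l}\}\subset[J,\infty)$, define
$$\omega_{k,l}(A)=\sum_{s=1}^{2k}(-1)^{s-1}\alpha_{j_s}+\sum_{s=2k+1}^{2k+2l}(-1)^{s-1}\alpha'_{j_s}.$$
Abbreviate this to $\omega$, and note that $\omega=O(16^{-J})$.

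At $\lambda=ie^{i\omega}$ we have $\lambda^{d_m}=e^{id_m\omega}$ for $m\ge2$. A term $\pm\pi/d_s$ of $\omega$ contributes the factor $1$ if $s<m$, and the factor $-1$ if $s=m$. The terms with $s>m$ contribute a total phase of at most $\pi\sum_{s\ge2J}2^{1-2s}=O(16^{-J})$. Consequently
$$\mu_1=1-2\sum_{s\le2k}c_{j_s}+O(16^{-J}),\qquad -i\lambda\mu_2=1-2\sum_{s>2k}c_{j_s}+O(16^{-J}).\tag{10}$$
Both filters are uniformly continuous on $\overline{\mathbb D}$. We can therefore choose $r_J<1$ so that (10) also holds at all the points
$$\lambda_{k,l}(A)=ir_Je^{i\omega_{k,l}(A)}.$$

Fix $k,l\ge1$, and let $J\to\infty$ with $A\subset[J,(1+o(1))J]$. Then $c_{j_s}=J^{-2}(1+o(1))$, and (10) gives
$$w(\lambda_{k,l}(A))=\varepsilon(1+i)\log(J^2/2)-\varepsilon(\log k+i\log l)+o(1).\tag{11}$$

*Step 2: Ramsey selection.* For each integer $R\ge1$, partition a ball containing $f(\mathbb D)$ into finitely many cells of diameter at most $1/R$. For each pair $0\le k,l\le R$, colour a set $A$ of size $2k+2l$ by the cell containing $f(\lambda_{k,l}(A))$.

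The number of colours does not depend on $J$. By the finite Ramsey theorem there is an integer $n_R$, independent of $J$, such that any $n_R$ indices contain $5R$ indices on which each of these colourings is constant. Take $J=Rn_R$, and choose such a set $\mathcal I_R\subset[J,J+n_R]$.

Pass to a diagonal subsequence of $R$. We may assume that for every $k,l\ge0$,
$$f(\lambda_{k,l}(A))\to f_*(k,l)\quad\text{uniformly over }A\subset\mathcal I_R,\ |A|=2k+2l,\tag{12}$$
and that $\varepsilon\log(J^2/2)$ converges modulo $2\pi$ to some $\xi$. The array $f_*$ is bounded, and $\inf|f_*|>0$. By (9) and (11), for $k,l\ge1$,
$$f_*(k,l)\in\Lambda_h(w_{k,l}),\qquad w_{k,l}=(1+i)\xi-\varepsilon(\log k+i\log l).\tag{13}$$

*Step 3: regularity.* Fix $l$ and $n$, and let $R\ge\max(l,n)$. Let $j_1<\dots<j_{3n}$ be the first $3n$ elements of $\mathcal I_R$, and let $B$ consist of its last $2l$ elements. Let $V$ be the translation on $L^p(\mathbb T^{2n})$ given by
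$$u_s\mapsto e^{i(\alpha_{j_{3s-2}}-\alpha_{j_{3s-1}})}u_s,\qquad v_s\mapsto e^{i(\alpha_{j_{3s-1}}-\alpha_{j_{3s}})}v_s.$$
It multiplies $u_sv_s$ by $e^{i(\alpha_{j_{3s-2}}-\alpha_{j_{3s}})}$. Thus each of $u_s$, $v_s$ and $u_sv_s$ contributes exactly one difference of two frequencies from the $s$-th triple.

Put $\zeta=\lambda_{0,l}(B)$. Every monomial of level $k$ is then an eigenvector of $\zeta V$, with eigenvalue $\lambda_{k,l}(A)$ for some $A\subset\mathcal I_R$.

Let $F$ be a component of $f$, and let $a_k$ be the corresponding component of $f_*(k,l)$. By (12), $F(\zeta V)\to D_a$ on the finite-dimensional space $\mathcal P_n$. Since $n$ is arbitrary, (7) gives $\|a\|_*\le\|F\|_p$.

The same argument applies in the second variable. There we fix the first $2k$ elements of $\mathcal I_R$ and use $\alpha'$ on its last $3n$ elements. Lemma 3 now gives, with one constant for all $k,l\ge1$,
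$$|f_*(k+1,l)-f_*(k,l)|\le C/k,\qquad|f_*(k,l+1)-f_*(k,l)|\le C/l.\tag{14}$$

*Step 4: contradiction.* The points $w_{k,l}$ form a rectangular grid in a quadrant, with spacings comparable to $1/k$ and $1/l$. By (14), bilinear interpolation of $f_*$ gives a bounded Lipschitz map $\tilde f$ on that quadrant.

The orthogonal projection $P_h(w)$ onto $\Lambda_h(w)$ is smooth and periodic, so $P_h\tilde f$ is Lipschitz too. By (13), it equals $f_*$ at the grid points. The spacings tend to zero, so $|P_h\tilde f|$ is bounded below on a smaller quadrant. This contradicts Lemma 2.

**3)** Suppose that a stabilizing controller equals $U/V$, with $AU+BV=1$ over $\mathcal S_p$. Let $X,Y,W$ be its closed-loop maps. Then
$$M=AY+BX,\qquad N=G_\star M=A(X-1)+BW$$
are stable. From $VY=UX$ we get $VM=X$ and $UN=X-1$. Hence $VM-UN=1$, contrary to statement 2. Stable controllers and rational controllers both have coprime factorizations.

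**4)** We drop the stars. By (1), the feasible parameters form $Y+\mathcal D$, where
$$\mathcal D=\{D:\ D,\ GD,\ G^2D\in\mathcal S_p\}.$$
This module contains $X^2$ and $Y^2$. Since $GY=X-1$, we have
$$(3-2X)X^2+(1+2X)G^2Y^2=1.\tag{15}$$
Multiplying by $D\in\mathcal D$ shows that $X^2$ and $Y^2$ generate $\mathcal D$.

If $\mathcal D=D\mathcal S_p$, then $X^2$ and $Y^2$ are stable multiples of $D$. By (15), $(G^2D)/D$ is then a coprime factorization of $G^2$. This contradicts statement 2 with $\nu=2$. ∎

### C. Proof of Theorem 1

Necessity follows from Theorem 2. Sufficiency is known [8], [9]. We include standard proofs because Theorems 3 and 4 use their details. Conjugating $\Pi$ by $\left[\begin{smallmatrix}I&0\\K[0]&I\end{smallmatrix}\right]$, whose norm is controlled by that of $\Pi$, we may assume $\Pi[0]=E$.

*The cases $p=1,\infty$.* Use the equivalent norm $|F|=\sum_t\|F[t]\|$. The path $\Pi_r=\Pi(r\lambda)$ satisfies $\int_0^1|\dot\Pi_r|\,dr\le|\Pi|$. Solve Kato's transport equation [22]
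$$\dot T_r=(\dot\Pi_r\Pi_r-\Pi_r\dot\Pi_r)T_r,\qquad T_0=I.$$
Differentiating and using $\Pi_r^2=\Pi_r$ shows that $T_r^{-1}\Pi_rT_r$ is constant, hence equal to $E$. The coefficient of the equation has norm with integral at most $2|\Pi|^2$. So $T_r^{\pm1}$ converge as $r\uparrow1$, with norms at most $e^{2|\Pi|^2}$. Lemma 1 applies to the limit.

*The case $p=2$.* We allow a spatial variable. Let $\mathcal H=\ell^2(\mathbb Z^d\times\mathbb Z_{\ge0};\mathbb R^{n_y+n_u})$ with $d\ge0$, and put $\mathcal M=\Pi\mathcal H$ and $\mathcal W=\mathcal M\ominus\lambda\mathcal M$.

Evaluation at time zero maps $\mathcal M$ onto $E\ell^2(\mathbb Z^d)$ with kernel $\lambda\mathcal M$. Its restriction to $\mathcal W$ therefore has an inverse $F$. Since $Fa$ is the orthogonal projection of $\Pi a$ onto $\mathcal W$,
$$\|a\|\le\|Fa\|\le\|\Pi\|\|a\|.$$
The orthogonal decomposition $\mathcal M=\bigoplus_t\lambda^t\mathcal W$ extends $F$ to a bijection $E\mathcal H\to\mathcal M$. The extension has the same bounds and commutes with all shifts.

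Construct $F'$ in the same way from $I-\Pi$, and set $T=FE+F'(I-E)$. This bijection of $\mathcal H$ commutes with all shifts, so $T^{\pm1}$ are causal convolutions. Moreover $T[0]=I$, $\Pi T=TE$ and $\|T^{\pm1}\|\le\sqrt2(1+\|\Pi\|)$. ∎

### D. Proof of Theorem 3

**1)** Let $\delta\le t_0$, and assume $\Pi[0]=E$ as above. Take $T$ from the case $p=2$ of Appendix C. The system $T'=\Pi E+(I-\Pi)(I-E)$ is admissible, with $T'[0]=I$ and $\Pi T'=T'E$. Hence $T^{-1}T'$ commutes with $E$.

Let $H$ be the formal logarithm of $T^{-1}T'$, truncated after $\lambda^{t_0}$. Then $Te^H$ and its inverse are bounded. Through time $t_0$ they agree with the admissible series $T'$ and $T'^{-1}$. Later coefficients are unconstrained, so both lie in $\mathcal S_\delta$. Since $\Pi Te^H=Te^HE$, Lemma 1 applies.

**2)** We embed the idempotent (8) in $\mathcal S_\delta$ and then recover it by a limit.

*Two coordinates.* The semigroup $\Sigma=\{(n,t):t\ge\delta(n)\}$ spans $\mathbb R^{d+1}$. The independent functionals $t$ and $t-\gamma\cdot n$ are nonnegative on it. The image of $\Sigma$ under this pair generates a closed pointed planar cone with nonempty interior. Map that cone linearly onto the positive quadrant.

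We obtain functionals $\tau=(\tau_1,\tau_2)$ that are nonnegative on $\Sigma$, and elements $e_{j,k}\in\Sigma$ for $j=1,2$ with
$$\tau_j(e_{j,k})>0,\qquad\tau_{3-j}(e_{j,k})/\tau_j(e_{j,k})\to0\quad(k\to\infty).$$
Replacing $e_{j,k}$ by a large multiple plus $e_0=(0,1)$, we may assume that its time coordinate is positive. Note that $\tau(e_0)\ne0$.

*Evaluation.* View $\mathcal S_\delta$ inside $L^\infty(\mathbb T^{d+1})$, with monomials $\chi_e$ for $e\in\Sigma$. For $s\in\mathbb C_+^2$, obtain $F_s$ by multiplying the coefficient of $\chi_e$ in $F$ by $\exp(-s\cdot\tau(e))$.

This is a double Poisson integral of translates of $F$, so $F\mapsto F_s$ is contractive and weak\* continuous. It is multiplicative on monomials, and hence on $\mathcal S_\delta$ by Fejér approximation. The map $s\mapsto F_s$ is bounded with holomorphic coefficients, so it is holomorphic.

Choose a character $\varphi$ of $L^\infty$ that extends evaluation of continuous functions at $(1,\dots,1)$. Then $\tilde F(s)=\varphi(F_s)$ defines a contractive homomorphism from $\mathcal S_\delta$ into $H^\infty(\mathbb C_+^2)$.

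*The plant.* Starting from $\eta_0=1$, choose positive numbers with
$$\sigma_k\le\eta_{k-1}/k^2,\qquad\sigma_k\tau_j(e_{j,k})\le1/k\quad(j=1,2),\qquad\eta_k=\sigma_k/k.$$
Let $m_{j,k}=\lceil1/(\sigma_k\tau_j(e_{j,k}))\rceil$, and define
$$b_k=\frac{\eta_k}{\eta_k+1-\lambda},\qquad h_k=(1-b_k)^2\prod_{l<k}b_l^2,\qquad Z_j=\sum_{k\ge1}h_k\chi_{m_{j,k}e_{j,k}}.$$
On $\overline{\mathbb D}$ we have $|b_k|^2+|1-b_k|^2\le1$, so $\sum_k|h_k|\le1$ by telescoping. Thus $Z_j\in\mathcal S_\delta$ is strictly causal and has norm at most one. For fixed $s$, the series for $(Z_j)_s$ converges uniformly and has norm at most $\exp(-\operatorname{Re}s_j/\sigma_1)<1$.

The choice of scales gives $\tilde b_k(\sigma_ks)=O(1/k)$, and $\tilde b_l(\sigma_ks)=1+O(1/k^2)$ uniformly in $l<k$. So $\tilde h_k(\sigma_ks)\to1$, and the other $\tilde h_l(\sigma_ks)$ have total modulus tending to zero. It follows that
$$\tilde Z_j(\sigma_ks)\to e^{-s_j}.\tag{16}$$

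The formal series $\Pi=\Phi(Z_1,Z_2)$ is the bounded weak\* limit of $\Phi(rZ_1,rZ_2)$ as $r\uparrow1$. It is an idempotent over $\mathcal S_\delta$ with $\Pi[0]=E$. Since $\|(Z_j)_s\|<1$, we also have $\tilde\Pi=\Phi(\tilde Z_1,\tilde Z_2)$. By Lemma 1, $\Pi$ defines a stabilizable scalar plant.

*No factorization.* A coprime factorization would give a left-invertible column $f$ over $\mathcal S_\delta$ with $\Pi f=f$. By Montel's theorem, a subsequence of $\tilde f(\sigma_ks)$ converges to a bounded holomorphic map $f_*$ with $\inf|f_*|>0$. By (16),
$$\Phi(e^{-s_1},e^{-s_2})f_*(s)=f_*(s).$$
On the half-strips $\operatorname{Re}x_j>0$, $|\operatorname{Im}x_j|<\pi\varepsilon/2$, define $s(x)$ holomorphically by
$$e^{-s_1}=\tanh\frac{x_1}{2\varepsilon},\qquad e^{-s_2}=i\tanh\frac{x_2}{2\varepsilon}.$$
By (8), $f_*(s(x))$ lies in the range of $P(x)$. Cauchy's estimates make it Lipschitz on the real quadrant $x_1,x_2\ge1$. This contradicts Lemma 2.

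**3)** The two hypotheses are incompatible. Suppose that the second fails, and let $\mathcal C$ be the polyhedral cone generated by the links and $(0,1)$.

A functional $\alpha t-\gamma\cdot n$ that is nonnegative on $\mathcal C$ has $\alpha\ge0$ and gives $\delta(n)\ge\gamma\cdot n/(\alpha+1)$. Hence $\gamma=0$. By Farkas' lemma, $\mathcal C$ is the half-space $t\ge0$.

Every $(n,0)$ with $n\in\mathbb Z^d$ is therefore a nonnegative rational combination of zero-delay links. Applying this to the basis vectors and their negatives, we get $\delta=0$ on $m\mathbb Z^d$ for some $m\ge1$. The image of $\{\delta<\infty\}$ in the finite group $\mathbb Z^d/m\mathbb Z^d$ is a generating subsemigroup, so it is the whole group. By subadditivity, $\delta$ is bounded. ∎
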